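# How Long Can Representation Alignment Last? A Minimax Classification of Test-time Adaptation under Slow Affine Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation alignment adapts a deployed classifier by matching the moments of an unlabeled stream to a sketch of the source data. Its existing dynamic regret guarantee concerns the alignment loss, which can vanish while the classifier fails. We determine the minimax dynamic regret of the *classification error*, up to constants, when features of fixed dimension drift by affine maps. The drift has a known speed limit $\delta$ and is generated by an arbitrary known linear family of corruptions. The moments stay in a suitable fixed neighborhood of the sketch, and the worst case is taken over regular sources with that sketch.

Exactly five rates occur. The applicable one is decided by the length of the Lie brackets needed to turn the corruptions into a motion that the sketch cannot see. An optimal learner stays accurate for order $\delta^{-1}$, $\delta^{-3/2}$, $\delta^{-27/14}$ or $\delta^{-2}$ rounds, or forever. The upper bounds come from an online algorithm that estimates the rotation left undetermined by alignment. The lower bounds hold even if the learner knows the whole source distribution.

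## 1 Introduction

A deployed model often faces data that change a little at every step, with few samples and no labels. *Continual test-time adaptation* (TTA) tries to follow such a stream. Long-horizon experiments show that many methods eventually collapse [15]. It is natural to ask whether better algorithms can prevent this, and for how long.

Zhang, Xie, Yao and Sugiyama [21] study a clean version of the problem. Their learner keeps the mean and covariance of the source features and aligns the stream to them, using an ensemble of restarted base learners. They formulate the goal as dynamic regret in prediction risk. Their theorem, a bound of order $T^{2/3}V_T^{1/3}$ under convexity with $V_T$ the variation of the losses, concerns the alignment loss instead.

The two objectives differ even for affine shifts, since matching a mean and a covariance leaves a rotation undetermined. It does not suffice that every individual corruption be visible in the moments. Stretch the features along one axis, stretch them along an oblique axis, and undo the stretches in the same order. To leading order the covariance is restored, but the features have rotated. The learner has to infer this rotation, called *holonomy*, from the noisy history of the moments.

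We solve this inference problem for slow affine drift in fixed dimension, with moments confined to a suitable neighborhood of the sketch. Our contributions are the following.

1. We attach an integer or infinite *depth* $r$ to any moment sketch and any linear family of corruptions. It is computable by linear algebra.
2. We prove that the depth determines the minimax dynamic regret, with no logarithmic gap. The cases $r=1$, $r=2$, $r=3$, $4\le r<\infty$ and $r=\infty$ give five different rates.
3. We attain these rates online when the speed limit and the horizon are known. We also show that at finite depth, restarting from the source model can cause a permanent constant error.

**Organization.** Section 2 discusses earlier work. Section 3 contains the model, the algorithm and the main theorem. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Related Work

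**Guarantees for Continual Adaptation.** Zhou et al. [22] bound the recovery time of the task loss, assuming that proxy and task gradients are aligned and comparing with a proxy-optimal model. We make no such assumption, and we compare with the model that knows the true shift. Hoang et al. [8] prove collapse of pseudo-labeling in a Gaussian mixture. Jhawar and Wang [9] show that unlabeled evidence may fail to identify the best adaptation action. Gradual self-training has error bounds that grow with the number of domains [12, 18]. These works do not give the minimax dependence of the error on drift speed and horizon in our setting.

**Affine Shifts and Holonomy.** Affine feature shifts underlie linear Monge adaptation [7] and recent moment-transport TTA [11]. The rotation ambiguity for a single shift is well known [19]. The closest geometric work is by Abdelgalil and Georgiou [1]. They show that optimal transport around loops of Gaussians can produce any rotation, and they describe the associated connection. Their covariance path is known exactly. Yi, Balakrishnan and Mena [20] obtain minimax rates for velocity fields from snapshots. Our target is the accumulated transformation, which we estimate without any temporal smoothness of the velocity.

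**Estimation of Nonlinear Functionals.** Our estimator builds on debiasing for quadratic and cubic functionals [5, 10] and on the unequal truncation of frequencies in [16]. Our lower bounds use random signs and moment matching, as in [5, 13]. The geometric tools are standard [2, 14]. The form of the result resembles the classification of partial monitoring games [3], while the variation-based regret in [21] goes back to [4].

## 3 Algorithm and Theory

### 3.1 Problem Formulation

The source is a distribution of pairs $(z,y)$, where the feature $z\in\mathbb R^d$ has a density, together with a classifier $f_0$. We use coordinates in which $z$ has mean zero and identity covariance.

Fix $q\ge2$ and let $\psi(z)$ list all monomials of degree at most $q$. The *source sketch* is $m_{\rm S}=\mathbb E\psi(z)$. The case $q=2$ is the sketch of [21]. Let $\mathcal M$ be the affine space of moment vectors with constant entry $1$, and let $\mathcal M^+$ be the open subset with positive definite covariance.

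Let $G$ be the group of affine maps with positive determinant, written as $(d+1)\times(d+1)$ matrices, and let $\mathfrak g$ be its Lie algebra. The identity $\psi(Az)=A\cdot\psi(z)$ defines a linear action on moment vectors. We write $\xi\cdot m$ for its derivative in the direction $\xi\in\mathfrak g$. Norms $|\cdot|$ are Euclidean or Frobenius.

**Assumption 1 (Regular source).** We have $\mathbb E|\psi(z)|^6\le\kappa$, and for every $B\in G$,
$$\mathbb P(f_0(Bz)\ne y)-\mathbb P(f_0(z)\ne y)\le\kappa|B-I|.$$

Fix a nonzero subspace $V\subseteq\mathfrak g$ of *corruptions* and a compact neighborhood $\Omega\subset\mathcal M^+$ of $m_{\rm S}$.

**Assumption 2 (Slow drift).** The maps $A_0=I,A_1,\dots,A_T$ are fixed in advance and satisfy
$$A_t=e^{U_t}A_{t-1},\qquad U_t\in V,\qquad |U_t|\le\delta,\qquad m(t):=A_t\cdot m_{\rm S}\in\Omega .$$

In round $t$ the learner receives $n\ge4$ fresh independent copies $x_{t,1},\dots,x_{t,n}$ of $A_tz$ and outputs a classifier $f_t$. The risk in that round is $\mathcal R_t(f)=\mathbb P(f(A_tz)\ne y)$. The comparator is $f_t^*=f_0\circ A_t^{-1}$, which is optimal whenever $f_0$ is optimal for the source. Define
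$$\mathrm{Reg}(\delta,T)=\inf_{\text{learner}}\ \sup\ \mathbb E\sum_{t=1}^T\big(\mathcal R_t(f_t)-\mathcal R_t(f_t^*)\big).$$
The learner knows $f_0,m_{\rm S},V,\Omega,\delta,T$. The supremum is over sources with sketch $m_{\rm S}$ and drifts that satisfy the two assumptions. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,q,n,\kappa,m_{\rm S},V,\Omega$.

### 3.2 What the Source Sketch Can See

Let $K=\{A\in G:A\cdot m_{\rm S}=m_{\rm S}\}$. This is a compact subgroup of $SO(d)$. Its Lie algebra $\mathfrak k$ consists of the motions that the sketch cannot see. Put
$$V_1=V,\qquad V_{j+1}=V_j+\operatorname{span}[V,V_j],\qquad \mathfrak h=\textstyle\bigcup_jV_j .$$

**Definition 1.** The *depth* is $r=\min\{j:V_j\cap\mathfrak k\ne\{0\}\}$, with $r=\infty$ if there is no such $j$.

Depth is measured at the source. We need $\Omega$ to contain no additional blind spots.

**Definition 2.** The neighborhood $\Omega$ is *admissible* in the following cases.

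- If $r=1$, there is no condition.
- If $2\le r<\infty$, the map $\xi\mapsto\xi\cdot m$ must be injective on $V_{\min(r-1,3)}$ for each $m\in\Omega$.
- If $r=\infty$, then for some speed limit, all maps $A,A'$ reachable under Assumption 2 must satisfy $|A-A'|\lesssim|A\cdot m_{\rm S}-A'\cdot m_{\rm S}|$.

For every $V$ and every sketch, all sufficiently small neighborhoods are admissible (Lemma 2). Their size does not depend on $\delta$ or $T$. In the first two examples of Section 4, every $\Omega$ is admissible.

### 3.3 Holonomy-Corrected Alignment

We describe the main case $2\le r<\infty$, with $T\le\delta^{-2}$. The remaining cases are simple and appear in Appendix A.1.

**The Missing Rotation.** Let $\Lambda(m)$ be the map $z\mapsto\mu+\Sigma^{1/2}z$, where $\mu$ and $\Sigma$ are the mean and covariance of $m$. Then $A_t=\Lambda(m(t))R_t$ with $R_t\in SO(d)$. The generator $\xi$ turns this rotation at the rate
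$$\varrho(\xi,m)=\tfrac{d}{dt}\big|_{t=0}\ \Lambda(e^{t\xi}\cdot m)^{-1}e^{t\xi}\Lambda(m)\in\mathfrak{so}(d).$$

Let $\Psi_m$ be the Moore–Penrose left inverse of $\xi\mapsto\xi\cdot m$ on $V_{\min(r-1,3)}$. It is smooth on an open set containing $\Omega$. Define $\omega_m(a)=\varrho(\Psi_ma,m)$, multiplied by a smooth cutoff that is compactly supported in this open set and equals one on a neighborhood $\Omega'$ of $\Omega$. Thus $\omega$ is defined on all of $\mathcal M$ and has bounded derivatives.

*Transport* along a curve $c$ in $\mathcal M$ means solving $R'=\omega_c(c')R$. The curvature is
$$F_m(a,b)=(D_a\omega)_m(b)-(D_b\omega)_m(a)-[\omega_m(a),\omega_m(b)].$$

**Pilot Learner.** For $i=0,\dots,3$, let $W^i(s)$ interpolate the values $\psi(x_{t,i+1})$ linearly, with $W^i(s)=m_{\rm S}$ for $s\le0$. Fix a smooth signed kernel $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=1$ and $\int u\varphi(u)\,du=0$. Write
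$$f_h(s)=\int\varphi(u)f(s-hu)\,du,\qquad \tilde\varphi(u)=-u\varphi(u).$$
The pilot is $p=W^0_\ell$, with $\ell=\lfloor\delta^{-2/3}\rfloor$. Let $P(s)$ be the transport along $p$, with $P(0)=I$.

**Correction Learner.** The pilot misses small loops. We estimate their effect scale by scale, using the other three streams. At time $s$, with $p=p(s)$, define the linearized curvature
$$F^\sharp(x;a,b)=F_p(a,b)+(D_{x-p}F)_p(a,b)-[\omega_p(x-p),F_p(a,b)].$$
It is affine in $x$ and bilinear in $(a,b)$. For a scale $k\le\ell$, set
$$\hat\Theta_1=\int_0^1F^\sharp\big((1-u)W^1_\ell+up;\ (1-u)\partial_sW^2_\ell+up',\ p-W^3_\ell\big)\,du,$$
$$\hat\Theta_2=\int_k^\ell F^\sharp\big(W^1_h;\ \partial_sW^2_h,\ \partial_hW^3_h\big)\,dh .$$

For $r=2$, put $\hat\Theta_3=0$. For $r\ge3$, the scales below $k$ contribute a cubic term. Let $\Pi_m$ be $\Psi_m$ followed by orthogonal projection onto $V$, and let
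$$\tau_m(a\otimes b\otimes c)=F_m\big(\Pi_ma\cdot(\Pi_mb\cdot m),\ \Pi_mc\cdot m\big).$$
If $r\ge4$, we symmetrize $\tau$ in $(a,b)$. For $\chi\in\{\varphi,\tilde\varphi\}$ define
$$\mathsf B_h^\chi[f,g]=\int\chi(u)\,f'(s-hu)\otimes\big(g(s-hu)-g_h(s)\big)\,du,$$
$$\hat{\mathsf B}_h^\chi=\tfrac12\big(\mathsf B_h^\chi[W^1_\nu,W^2_\nu]+\mathsf B_h^\chi[W^2_\nu,W^1_\nu]\big),\qquad \nu=h_0^{3/2}h^{-1/2}.$$
Then
$$\hat\Theta_3=\int_{h_0}^k\tau_p\big(\hat{\mathsf B}^{\varphi}_h\otimes\partial_hW^3_h-\hat{\mathsf B}^{\tilde\varphi}_h\otimes\partial_sW^3_h\big)\,dh .$$

The scales are chosen as follows.

| Depth | $k$ | $h_0$ |
|---|---|---|
| $2$ | $\min\{\ell,(\delta^4T)^{-1/5}\}$ | not used |
| $3$ | $\min\{\ell,(\delta^6T)^{-3/19}\}$ | $k^{7/9}$ |
| $4\le r<\infty$ | $\ell$ | $\delta^{-1/2}$ |

> **Algorithm 1: Holonomy-Corrected Alignment**
>
> Start with $\hat S_0=I$. In each round $t$:
>
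> 1. Extend $p$, $P$ and $\hat\Theta=\hat\Theta_1+\hat\Theta_2+\hat\Theta_3$ to time $t$.
> 2. If $t=i\ell$, set $\hat\Xi_i=\int_{t-\ell}^{t}P^{-1}\hat\Theta P\,ds$ and $\hat S_i=e^{\hat\Xi_i}\hat S_{i-1}$.
> 3. Let $\bar p$ be a point of $\Omega$ nearest to $p(t)$. Set $\hat A_t=\Lambda(\bar p)P(t)\hat S_{\lfloor t/\ell\rfloor}$.
> 4. Predict with $f_t=f_0\circ\hat A_t^{-1}$.

The algorithm needs only the last $O(\ell)$ batches and $O(1)$ matrices. We treat its integrals as exact.

### 3.4 Theoretical Analysis

Let $\varepsilon_r(\delta,T)$ be the minimum of $1$ and the middle entry below.

| Depth | Excess risk per round | Lifetime |
|---|---|---|
| $r=1$ | $\delta T$ | $\delta^{-1}$ |
| $r=2$ | $\delta^{1/3}+\delta^{6/5}T^{4/5}$ | $\delta^{-3/2}$ |
| $r=3$ | $\delta^{1/3}+\delta T^{1/2}+\delta^{27/19}T^{14/19}$ | $\delta^{-27/14}$ |
| $4\le r<\infty$ | $\delta^{1/3}+\delta T^{1/2}$ | $\delta^{-2}$ |
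| $r=\infty$ | $\delta^{1/3}$ | $\infty$ |

**Theorem 1.** *Fix a sketch $m_{\rm S}$, a nonzero subspace $V$ of depth $r$, an admissible $\Omega$, a batch size $n\ge4$ and a sufficiently large $\kappa$. There is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $T\ge\delta^{-2/3}$,*
$$\mathrm{Reg}(\delta,T)\asymp T\,\varepsilon_r(\delta,T).$$
*More precisely:*

*(a) Under Assumptions 1 and 2, an online learner achieves $\mathbb E|\hat A_t-A_t|\lesssim\varepsilon_r(\delta,T)$, and hence expected excess risk $O(\varepsilon_r(\delta,T))$, in every round $t\le T$.*

*(b) There is one source, independent of $\delta$ and $T$ and classified perfectly by $f_0$, on which every learner has worst-case regret $\gtrsim T\varepsilon_r(\delta,T)$. This holds even if the learner knows the source distribution.*

For a tolerance $\epsilon$, define the *lifetime* as the supremum of all $T\ge\delta^{-2/3}$ with $\mathrm{Reg}(\delta,T)\le\epsilon T$. Solving for $T$ gives the following.

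**Corollary 1.** *In the setting of Theorem 1, fix a sufficiently small $\epsilon>0$. As $\delta\to0$, the lifetime has the order shown in the table, with constants that also depend on $\epsilon$.*

**Remark 1 (Origin of the Exponents).** At depth two, a loop lasting $k$ rounds has size $\delta k$ and rotates the features by $(\delta k)^2$. Loops with random signs remain hidden as long as $T\delta^4k^5\lesssim1$. At depth three, the hardest drift correlates a slow displacement with the orientation of much faster loops. Their durations are $u^3$ and $u^2$, with $T\delta^6u^{19}\asymp1$. Beyond depth three, the dominant difficulty is a constant-size loop, repeated $\delta T$ times, whose shape can be learned only to accuracy $T^{-1/2}$.

**Remark 2 (Comparison with Alignment Regret).** The term $T\delta^{1/3}=T^{2/3}(\delta T)^{1/3}$ has the form of the bound in [21]. In our model, it describes the classification regret at all long horizons exactly when $r=\infty$. At finite depth, a bound on total variation cannot replace the speed limit. Indeed, for $\delta=\delta_0$, our constructions force linear regret while moving for only $O(1)$ rounds.

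**Remark 3 (Restarts).** If $r<\infty$, Lemma 4 lets the drift reach either of two fixed rotations $e^{\pm\vartheta w}\in K$ in $O(1/\delta)$ rounds and then stop. For the source in Theorem 1(b), all later features have exactly the source distribution. The unadapted model then has zero population alignment loss. Yet any learner restarted after that time has constant excess risk under one of the two drifts, by (H3) in Appendix A.2.

## 4 Examples

In the first three examples $q=2$, so that $\mathfrak k=\mathfrak{so}(d)$.

**Channel-wise Scaling and Translation.** Let $V$ consist of diagonal matrices and translations. These are the shifts that the affine parameters of a normalization layer can undo. This $V$ is a Lie algebra containing no nonzero rotation generator, so $r=\infty$. Means and variances determine $A_t$ smoothly, so every $\Omega$ is admissible.

**Optimal Transport Drift.** Let $d\ge2$ and let $V$ consist of symmetric matrices and translations. Every step is then an optimal transport map. For symmetric $S$ and positive definite $\Sigma$, the equation $S\Sigma+\Sigma S=0$ forces $S=0$. Hence $\xi\mapsto\xi\cdot m$ is injective on $V$ throughout $\mathcal M^+$. A nonzero commutator of symmetric matrices is skew-symmetric, so $r=2$ and every $\Omega$ is admissible. The lifetime is $\delta^{-3/2}$. The same holds for the span of any two noncommuting symmetric matrices.

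**Cyclic Cross-talk.** Let $V$ be spanned by the matrix units $E_{i,i+1}$, with indices modulo $d\ge2$. For $j<d$, the space $V_j$ is spanned by the $E_{i,i+l}$ with $1\le l\le j$. A nonzero skew-symmetric matrix needs two offsets $l$ and $d-l$. Thus $r=\lceil d/2\rceil$, and every finite depth occurs.

**A Richer Sketch.** Let $q=3$, and suppose the source has independent coordinates with nonzero third moments $s_i$. If $\xi\in\mathfrak k$, then $\xi$ is skew-symmetric, and differentiating $\mathbb E z_jz_i^2$ gives $s_i\xi_{ji}=0$ for $j\neq i$. So $\mathfrak k=\{0\}$ and $r=\infty$ for every $V$.

## 5 Conclusion

For slow affine drift in an admissible neighborhood, bracket depth determines how accurately and how long a classifier can be adapted without labels. The rates are worst-case over sources with the given sketch, and a particular asymmetric source can be easier. We have not addressed the dependence on dimension, adaptation to an unknown speed, or nonlinear drift.

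# Appendix

## A Theoretical Analysis

Throughout, $\delta$ is sufficiently small, $\eta=\delta^{1/3}$, and $\|\cdot\|_j$ denotes the $L^j$ norm. Lemmas 2–5 are proved in Section A.3.

### A.1 Proof of Theorem 1(a)

All the maps $A_t$ and $\hat A_t$ lie in the compact set $\Lambda(\Omega)SO(d)$. By Assumption 1, the excess risk is therefore $O(|\hat A_t-A_t|)$. It suffices to bound this distance.

**Step 1: Preliminaries and the simple cases.** Interpolate $m(t)$ linearly, with $m(s)=m_{\rm S}$ for $s\le0$. Put $U(s)=U_{\lceil s\rceil}$ for $s>0$, and $U(s)=0$ otherwise. Then $\mathbb EW^i=m$ and, almost everywhere,
$$m'(s)=U(s)\cdot m(s)+O(\delta^2).\tag{1}$$
The derivatives $\partial_sm_h$ and $\partial_hm_h$ are the integrals of $m'(s-hu)$ against $\varphi$ and $\tilde\varphi$. Both are $O(\delta)$, and $|m_h-m|\lesssim\delta h$.

For $h\ge1$, the error $W_h^i-m_h$ is a sum of $O(h)$ independent centered vectors with weights $O(1/h)$. For its derivatives, integration by parts gives weights $O(1/h^2)$. Rosenthal's inequality [17] states that $\|\sum X_j\|_6\lesssim(\sum\|X_j\|_2^2)^{1/2}+(\sum\|X_j\|_6^6)^{1/6}$ for independent centered $X_j$. It gives
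$$\|W^i_h-m_h\|_6\lesssim h^{-1/2},\qquad \|\partial(W^i_h-m_h)\|_6\lesssim h^{-3/2},\qquad\partial\in\{\partial_s,\partial_h\}.\tag{2}$$
Note that $\delta\le h^{-3/2}$ for $h\le\ell$. Define
$$N(s)=1+|p(s)-m_\ell(s)|/\eta+|p'(s)|/\delta.$$
By (2), $\mathbb EN(s)^6\lesssim1$. Also $|p-m|\lesssim N\eta$.

If $r=\infty$, choose a reachable $\hat A_t$ that minimizes $|\hat A_t\cdot m_{\rm S}-p(t)|$ to within $\delta$. Admissibility gives expected error $O(\eta)$. If $r=1$, or if $r<\infty$ and $T>\delta^{-2}$, use $\hat A_t=I$. Its error is $O(\min\{1,\delta T\})$.

From now on $2\le r<\infty$ and $T\le\delta^{-2}$, so $1\le k\le \ell$. We will use the following consequence of Cauchy–Schwarz. If a centered process $X$ is uncorrelated at lags larger than $Ch$, then for any interval $J$,
$$\Big\|\int_JX(s)\,ds\Big\|_2^2\lesssim h\int_J\|X(s)\|_2^2\,ds.\tag{3}$$

**Step 2: Where the curvature vanishes.** The group $G$ acts on pairs $(m,R)$ by
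$$A(m,R)=\big(A\cdot m,\ \Lambda(A\cdot m)^{-1}A\Lambda(m)R\big).$$
Its generators are the vector fields $X_\xi=(\xi\cdot m,\varrho(\xi,m)R)$, and they satisfy $[X_\xi,X_\zeta]=-X_{[\xi,\zeta]}$.

Call a field horizontal if it has the form $(a,\omega_m(a)R)$. Differentiation shows that the bracket of the horizontal fields over $a$ and $b$ is
$$\big([a,b],\ (\omega_m([a,b])+F_m(a,b))R\big).$$
Over $\Omega'$, which we take to be open, $X_\xi$ is horizontal for every $\xi\in V_{\min(r-1,3)}$. Hence, for $m\in\Omega'$,
$$F_m(V\cdot m,V\cdot m)=0\ \text{ if }r\ge3,\qquad F_m(V_2\cdot m,V\cdot m)=0\ \text{ if }r\ge4.\tag{4}$$
Since $\xi\cdot(\zeta\cdot m)-\zeta\cdot(\xi\cdot m)=[\xi,\zeta]\cdot m$, the symmetrization for $r\ge4$ does not change $\tau$ on $\Omega'$.

**Step 3: An exact formula for the correction.** Let $R(s)$ be the transport along $m$, with $R(0)=I$. In round $t$, both $R(t)$ and $R_t$ are multiplied by orthogonal matrices of the form $I+\varrho(U_t,m(t-1))+O(\delta^2)$. Thus
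$$|R(t)-R_t|\lesssim T\delta^2.\tag{5}$$

For each $s$, join $m(s)$ to $p(s)$ by a curve $H(u,s)$. It first follows $h\mapsto m_h(s)$ for $0\le h\le\ell$, and then the segment from $m_\ell(s)$ to $p(s)$. Its length is $O(N\eta)$, and $|\partial_sH|\lesssim N\delta$.

Let $\Gamma(u,s)$ be the transport of $R(s)$ along this curve, and let $\tilde R(s)$ be its final value. Write $Q=\tilde R\Gamma^{-1}$ for the transport from $H(u,s)$ to $p(s)$. The quantity $Z=\partial_s\Gamma-\omega_H(\partial_sH)\Gamma$ vanishes at the start of the curve. Differentiating $\partial_u\Gamma=\omega_H(\partial_uH)\Gamma$ in $s$ gives
$$\partial_u(\Gamma^{-1}Z)=\Gamma^{-1}F_H(\partial_sH,\partial_uH)\Gamma.$$
Integrating in $u$, we obtain $\tilde R(0)=I$ and
$$\tilde R'=(\omega_p(p')+\Theta)\tilde R,\qquad \Theta=\int Q\,F_H(\partial_sH,\partial_uH)\,Q^{-1}du.\tag{6}$$
To justify this for piecewise linear $m$, start the curve at a positive scale and let that scale tend to zero. The smoothed paths converge to $m$ uniformly, their derivatives converge in $L^1$, and the integrand is bounded.

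In particular, $|\Theta|\lesssim N^2\delta\eta$ and $|\tilde R-R|\lesssim N\eta$.

**Step 4: Bias.** Let $\mathbb E_0$ denote expectation conditional on $W^0$. We claim that
$$\mathbb E|\mathbb E_0\hat\Theta(s)-\Theta(s)|\lesssim\beta,\qquad
\beta=\begin{cases}\delta^2k,&r=2,\\ \delta^2+\delta^3k^{5/3},&r=3,\\ \delta^2,&r\ge4.\end{cases}\tag{7}$$

We have $Q=I-\omega_p(H-p)+O(N^2\eta^2)$. Therefore
$$QF_H(a,b)Q^{-1}=F^\sharp(H;a,b)+O(N^2\eta^2|a||b|).$$
The three arguments of $F^\sharp$ in our estimator use independent streams. So $\mathbb E_0(\hat\Theta_1+\hat\Theta_2)$ equals the part of (6) coming from the segment and the scales $[k,\ell]$, up to $O(N^4\delta\eta^3)=O(N^4\delta^2)$. The scales $[0,k]$ contribute $O(\delta^2k)$. This proves (7) for $r=2$.

Now let $r\ge3$ and $h\le k$. Write $x=m_h(s)\in\Omega'$ and $s_u=s-hu$. Define
$$\xi_u=U(s_u),\qquad \zeta_u=\int\varphi(v)\Big(\int_{s_v}^{s_u}U\Big)dv.$$
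Both lie in $V$, and $|\zeta_u|\lesssim\delta h$. By (1), and then by integration,
$$m'(s_u)=\xi_u\cdot x+O(\delta^2(h+1)),\qquad m(s_u)-x=\zeta_u\cdot x+O(\delta^2h(h+1)).\tag{8}$$
Substituting the second relation into (1) gives
$$m'(s_u)=\xi_u\cdot x+\xi_u\cdot(\zeta_u\cdot x)+O(\delta^3h^2+\delta^2).$$

Insert this into $F_x(m'(s_u),m'(s_v))$. The leading term vanishes by (4). In the two cubic terms, use (8) to replace $\xi_u$ by $\Pi_xm'(s_u)$ and $\zeta_u$ by $\Pi_x(m(s_u)-x)$, and likewise for $v$. Integrating against $\varphi(u)\tilde\varphi(v)$ yields
$$F_x(\partial_sm_h,\partial_hm_h)=\tau_x(C_h)+O(\delta^4h^2+\delta^3),$$
where
$$C_h=\mathsf B_h^\varphi[m,m]\otimes\partial_hm_h-\mathsf B_h^{\tilde\varphi}[m,m]\otimes\partial_sm_h,\qquad |C_h|\lesssim\delta^3h.$$

Replacing $Q\tau_x(C_h)Q^{-1}$ by $\tau_p(C_h)$ costs $O(N\eta\delta^3h)$. After integration over $h\le k$, these errors total
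$$O(\delta^4\ell^3+\delta^3\ell+N\eta\delta^3\ell^2)=O(N\delta^2).$$
Omitting the scales below $h_0$ costs $O(\delta^3h_0^2)=O(\beta)$.

For $h\in[h_0,k]$, our choices give $1\le\nu\le h$, so Lemma 3 applies. If $r=3$, the remaining bias is of order
$$\int_{h_0}^k\delta^3\nu\,dh\lesssim\delta^3h_0^{3/2}k^{1/2}=\delta^3k^{5/3}.$$
If $r\ge4$, then $\tau$ sees only the symmetric part of $\hat{\mathsf B}$. The remaining bias is of order
$$\int_{h_0}^k\delta^3\nu^2h^{-1}dh\lesssim\delta^3h_0^2=\delta^2.$$
This proves (7).

**Step 5: Variance.** Put $\gamma=k^{-3/2}\ge\delta$ and $D_i=\hat\Xi_i-\mathbb E_0\hat\Xi_i$. We claim that
$$\mathbb E|D_i|^2+\mathbb E|\hat\Xi_i|^2\lesssim\ell\gamma^2.\tag{9}$$

By (2) and independence, $\hat\Theta_1$ has conditional $L^2$ norm $O(N^3\delta\eta)$. Its contribution to $\|D_i\|_2$ is $O(\ell\delta\eta)=O(\sqrt\ell\,\delta)$.

The scale-$h$ integrands of $\hat\Theta_2$ and $\hat\Theta_3$ are conditionally independent at time lags larger than $Ch$. Apply (3) conditionally in time, and then Minkowski's inequality in $h$. The integrand of $\hat\Theta_2$ has conditional norm $O(Nh^{-3})$, so its contribution is of order
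$$\sqrt\ell\int_k^\ell h^{-5/2}dh\lesssim\sqrt\ell\,\gamma.$$
By Lemma 3 and (2), the contribution of $\hat\Theta_3$ is of order
$$\sqrt\ell\int_{h_0}^kh^{-3/2}\nu^{-3/2}dh\lesssim\sqrt\ell\,h_0^{-9/4}k^{1/4}=\sqrt\ell\,\gamma\qquad(r=3),$$
$$\sqrt\ell\int_{h_0}^kh^{-5/2}\nu^{-1/2}dh\lesssim\sqrt\ell\,h_0^{-2}=\sqrt\ell\,\delta\qquad(r\ge4).$$
Finally, replacing the three streams by their means shows that $|\mathbb E_0\hat\Theta|\lesssim N^3\delta\eta$. Thus $\|\mathbb E_0\hat\Xi_i\|_2\lesssim\sqrt\ell\,\delta$, and (9) follows.

**Step 6: Accumulation.** Let $S=P^{-1}\tilde R$ and $S_i=S(i\ell)$. By (6), $S'=P^{-1}\Theta PS$. Hence $S_i=\Phi_iS_{i-1}$ with
$$\Phi_i=I+\int_{(i-1)\ell}^{i\ell}P^{-1}\Theta P\,ds+O\Big(\Big(\int_{(i-1)\ell}^{i\ell}|\Theta|\,ds\Big)^2\Big).$$
The remainder has expectation $O(\ell\delta^2)$. Since $\hat\Xi_i$ is skew-symmetric, $e^{\hat\Xi_i}=I+\hat\Xi_i+O(|\hat\Xi_i|^2)$ with no restriction on its size.

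For $j\le T/\ell$, telescoping gives
$$S_j^{-1}\hat S_j-I=\sum_{i\le j}S_i^{-1}(e^{\hat\Xi_i}-\Phi_i)\hat S_{i-1}.$$
Set $\hat S_i=I$ for $i<0$. By (9), $\|\hat S_{i-1}-\hat S_{i-4}\|_2\lesssim\sqrt\ell\,\gamma$. By (7) and (9), the sum therefore differs from $\sum_{i\le j}S_i^{-1}D_i\hat S_{i-4}$ by $O(T\beta+T\gamma^2)$ in $L^1$.

Conditionally on $W^0$, the matrices $S_i$ are deterministic. Moreover, $D_i$ is centered and uses only rounds $(i-3)\ell$ through $i\ell$. So terms whose indices differ by at least four are orthogonal, and the last sum has $L^2$ norm $O(\gamma\sqrt T)$. As $|\hat S_j-S_j|$ is bounded, we can absorb $T\gamma^2$ into $\gamma\sqrt T$.

Now combine this with (5), the last line of Step 3, and $|\bar p-m(t)|\le2|p(t)-m(t)|$. The incomplete final block contributes $O(\ell\delta\eta)=O(\eta)$ in expectation. We obtain
$$\mathbb E|\hat A_t-A_t|\lesssim\delta^{1/3}+T\beta+T^{1/2}k^{-3/2}.$$
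Substituting the chosen $k$, and using $T\delta^2\le\delta T^{1/2}$, gives $O(\varepsilon_r(\delta,T))$ in all three cases. $\square$

### A.2 Proof of Theorem 1(b)

We write $\mathsf H$ for Hellinger distance. We use the standard facts that total variation is at most $\mathsf H$ and that $\mathsf H^2$ is subadditive over independent coordinates [6].

**Step 1: The hard source.** A nonzero nonnegative polynomial has positive expectation under any density. Hence $m_{\rm S}$ lies in the interior, relative to $\mathcal M$, of the convex hull of $\psi(\mathbb R^d)$. Convolution with $\mathcal N(0,s^2I)$ acts on sketches by a linear map that tends to the identity as $s\to0$. For small $s$, it follows that $m_{\rm S}$ is the sketch of a finite mixture of Gaussians with covariance $s^2I$.

Average this mixture over $K$, and let $z$ have the resulting law. It is $K$-invariant, has sketch $m_{\rm S}$, and has bounded component means. For $q=2$, the standard Gaussian will do.

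Fix a unit vector $v\in V$ and, if $r<\infty$, a nonzero $w\in V_r\cap\mathfrak k$. Neither matrix is a multiple of the identity, because its last row is zero. So we can choose a nonconstant affine function $g$ whose row of coefficients is not a left eigenvector of $v$ or $w$. Let $y=f_0(z)=\operatorname{sign}g(z)$.

An error of $f_0(Bz)$ requires $|g(z)|\lesssim|B-I|(1+|z|)$. This event has probability $O(|B-I|)$, uniformly over the Gaussian components. Thus Assumption 1 holds for large $\kappa$.

Let $L_B$ be the likelihood ratio of a batch from $Bz$ to a batch from $z$. Norms and expectations of likelihood ratios are taken under the source. We use three facts.

**(H1)** Near $I$, the map $B\mapsto L_B$ is smooth into $L^4$, and $\mathbb EL_B^{-2}\le1+C|B-I|^2$.

Indeed, compare the mixtures component by component. Then $L_B$, its reciprocal and its derivatives are bounded by polynomials in the data $x$ times $\exp(C|B-I|(1+|x|^2))$. This gives smoothness by dominated convergence. The smooth function $\mathbb EL_B^{-2}$ has a minimum at $I$ by Jensen's inequality.

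**(H2)** For $B,B'$ in a compact subset of $G$, the batches from $Bz$ and $B'z$ satisfy $\mathsf H^2\lesssim|B-B'|^2$.

This follows from (H1) after applying $B^{-1}$ to the data.

**(H3)** Suppose two priors on drifts give data laws within total variation $1/2$. Suppose also that $A_t=e^{\vartheta\xi}$ under the first and $A_t=e^{-\vartheta\xi}$ under the second, where $\xi\in\{v,w\}$ and $\vartheta\geq0$ is below a small constant. Then the two expected risks in round $t$ sum to at least $c\vartheta$.

Indeed, by the choice of $g$, the two labelings disagree on a subset of a fixed ball with volume $\gtrsim\vartheta$. Both feature densities are bounded below there. So the two risks of any classifier sum to $\gtrsim\vartheta$. Integrate this against the minimum of the two data laws.

**Step 2: The elementary terms.** To *move by $a\in V$ over $j$ rounds* means to set $U_t=a/j$ for $j$ rounds. This is allowed if $|a|\le\delta j$. Below, $c_1$ is a small constant.

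*The term $\delta^{1/3}$.* Take $j=\lfloor c_1\delta^{-2/3}\rfloor$. In each block of $2j$ rounds, move by $\pm\delta jv$ and then back, using independent signs. Given the other signs, the two choices for one block have $\mathsf H^2\lesssim\delta^2j^3\le c_1^3$. By (H3), a constant fraction of the rounds have Bayes risk $\gtrsim\delta j$. The regret is $\gtrsim T\delta^{1/3}$.

*Depth one.* Move by $\pm\vartheta w$ during the first half of the horizon, with $\vartheta\asymp c_1\min\{1,\delta T\}$, and then stop. The two data laws coincide by $K$-invariance. Apply (H3).

*The term $\delta T^{1/2}$, for $r<\infty$.* We may assume $T\ge\delta^{-4/3}$, since otherwise $\delta^{1/3}$ dominates. For small $\xi\in\mathfrak h$, Lemma 4 supplies a *steering loop* that lasts $\asymp1/\delta$ rounds and has product $e^\xi$.

Put $T'=\min\{T,\delta^{-2}\}$. Repeat the loop for $\xi=\pm c_1w/\sqrt{T'}$ as often as fits in $T'/2$ rounds, and then stop. Every repetition starts in $K$, so its starting point does not affect the data law. By (H2), the two streams have $\mathsf H^2\lesssim c_1^2$. They end at $e^{\pm\vartheta w}$ with $\vartheta\asymp c_1\delta\sqrt{T'}$. Apply (H3) to the remaining rounds.

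**Step 3: Repeating a hidden cycle.** The other two terms use short cycles that close only approximately. The next lemma removes the closing errors.

**Lemma 1.** *Let $1\le k\le\delta^{-2/3}$ and $\lambda=\delta k$. Suppose that for $\theta=\pm1$ we have a random cycle of allowed moves, of a common fixed length $\asymp k$. Suppose there are random ideal positions $B_t\in G$ and numbers $\vartheta_1,\Delta,\mathsf h>0$ such that:*

1. *The product of the cycle is $\exp(\theta\vartheta_1w+\zeta)$, with $\zeta\in\mathfrak h$ and $|\zeta|\lesssim\lambda\Delta$.*
2. *Its partial products are within $O(\Delta)$ of $B_t$, and $|B_t-I|\lesssim\lambda$.*
3. *The data of one cycle generated from $B_t$ have laws with $\mathsf H^2\le\mathsf h$ under $\theta=\pm1$.*

*Let $T'\le T$, with $\delta T'$ sufficiently large. If $T'\Delta^2$, $T'\mathsf h/k$ and $T'\vartheta_1/k$ are sufficiently small, then every learner has worst-case regret $\gtrsim T\cdot T'\vartheta_1/k$.*

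*Proof.* Run $M=\lceil1/\lambda\rceil$ independent cycles. The product of each can be written $e^{\zeta'}e^{\theta\vartheta_1w}$, with $\zeta'\in\mathfrak h$ and $|\zeta'|\lesssim\lambda\Delta$. Conjugation by $e^{tw}$ is an isometry of $\mathfrak h$. So the product of the first $j\le M$ cycles is $e^{\zeta_j}e^{\theta j\vartheta_1w}$, with $\zeta_j\in\mathfrak h$ and $|\zeta_j|\lesssim\Delta$.

Append the steering loop for $-\zeta_M$. The resulting epoch lasts $\asymp1/\delta$ rounds and has product exactly $e^{\theta M\vartheta_1w}$. Repeat as many epochs as fit in $T'/2$ rounds, and then stop. The final map is $e^{\theta\vartheta w}$, with deterministic $\vartheta\asymp T'\vartheta_1/k$.

During steering, define the ideal positions to be those of the steering loop for $0$. Up to right multiplication by an element of $K$, each $A_t$ before the stop is within $O(\Delta)$ of its ideal position. In particular, the sketch stays in $\Omega$.

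By (H2) and convexity, the actual and ideal data laws are within total variation $O(\Delta\sqrt{T'})$. The two ideal laws are within $O(\sqrt{T'\mathsf h/k})$. After the stop, the data have the source law under both priors. Now apply (H3). $\square$

**Step 4: Depth two.** For $a,b\in V$, the *commutator loop* $\mathcal C(a,b)$ at scale $j$ moves by $-b,-a,b,a$ in this order, each over $j$ rounds. By the Baker–Campbell–Hausdorff formula, its product is
$$e^ae^be^{-a}e^{-b}=\exp\big([a,b]+O(|a||b|(|a|+|b|))\big).\tag{10}$$
This identity holds for all small $a,b\in\mathfrak h$, with the error in $\mathfrak h$.

Consider $\mathcal C(\epsilon\alpha a,\theta\epsilon\alpha b)$ at scale $j$, where $|a|,|b|\le1$, $4j\alpha^2\le1$ and $\epsilon$ is a uniform sign. Apply Lemma 5 with separate signs $(s_1,s_2)$ on the two arguments. The likelihood ratio of the loop is $\sqrt j(\alpha,\alpha)$-small. After we substitute $(\epsilon,\theta\epsilon)$ and average over $\epsilon$, only the coefficient of $s_1s_2$ carries $\theta$. Lemma 5(c) gives
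$$\mathsf H^2\lesssim(j\alpha^2)^2.\tag{11}$$

Let $r=2$. After rescaling $w$, write $w=a_0+\sum_i[a_i,b_i]$, where all generators lie in $V$ and have norm at most one. Our cycle runs $\mathcal C(\epsilon_i\lambda a_i,\theta\epsilon_i\lambda b_i)$ at scale $k$ for each $i$, with independent signs. It then moves by $\theta\lambda^2a_0$ over $k$ rounds.

The ideal position is the partial product of the current loop, or $I$ during the last move. By (10) and (11), conditions 1–3 of Lemma 1 hold with
$$\vartheta_1=\Delta=\lambda^2,\qquad\mathsf h\lesssim k^2\lambda^4.$$

We may assume $T\ge\delta^{-13/12}$, since otherwise $\delta^{1/3}$ dominates. Take
$$T'=\min\{T,\delta^{-3/2}\},\qquad k=\lfloor c_1(\delta^4T')^{-1/5}\rfloor.$$
Then $k\le\delta^{-7/12}$, so $4k\lambda^2\le1$. Both $T'\Delta^2$ and $T'\mathsf h/k$ are $O(c_1^5)$. Finally,
$$T'\vartheta_1/k\asymp c_1\min\{1,\delta^{6/5}T^{4/5}\}.$$
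Lemma 1 gives the required bound.

**Step 5: Depth three.** After rescaling, write
$$w=a_0+\sum_i[a_i,b_i]+\sum_i[a_i',[b_i',c_i']],$$
with all generators in $V$ and of norm at most one. We may assume $T\ge\delta^{-16/9}$, since otherwise $\delta T^{1/2}$ dominates. Put
$$T'=\min\{T,\delta^{-27/14}\},\quad u=\lfloor c_1(\delta^6T')^{-1/19}\rfloor,\quad k=u^3,\quad\lambda=\delta u^3,\quad\mu=\delta u^2.$$
Then $\delta^{-3/14}\lesssim u\le c_1\delta^{-2/9}$. Set $\vartheta_1=\lambda^2\mu$ and $\Delta=\lambda^2\mu+\mu^2$.

*A loop for one triple bracket.* Fix a term $[a,[b,c]]$ of $w$. For a sign $\rho$, let $\mathcal Y(\rho)$ consist of $u$ loops $\mathcal C(\epsilon\mu b,\rho\epsilon\mu c)$ at scale $u^2$, each with a fresh uniform sign $\epsilon$. Its product is $\exp(\rho\lambda\mu[b,c]+O(\lambda\mu^2))$.

For signs $\rho$ and $\sigma$, the *triple loop* has four stages:

1. Run $\mathcal Y(-\rho)$.
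2. Move by $-\sigma\lambda a$ over $k$ rounds.
3. Run $\mathcal Y(\rho)$.
4. Move by $\sigma\lambda a$ over $k$ rounds.

By (10), its product is
$$\exp\big(\sigma\rho\vartheta_1[a,[b,c]]+O(\lambda\Delta)\big).$$
Under hypothesis $\theta$, we draw $\sigma$ uniformly and set $\rho=\theta\sigma$.

Its partial products are within $O(\Delta)$ of ideal positions
$$B_t=C_t\exp\big(\rho\,e_t\lambda\mu[b,c]+\sigma e_t'\lambda a\big).$$
Here $e_t,e_t'\in[-1,1]$ are deterministic. The matrix $C_t$ is the partial product of the current commutator loop, or $I$ during a move along $a$.

*The triple loop is hidden.* Split it into $4u$ pieces: its $2u$ commutator loops, and $2u$ stretches of $u^2$ rounds. Within a piece, treat $(\epsilon,\rho\epsilon,\rho,\sigma)$ as four free signs $s_1,\dots,s_4$. By Lemma 5, the ideal likelihood ratio of the piece is $u(\mu,\mu,\lambda\mu,\lambda)$-small.

Substitute the actual signs and average over $\epsilon$. A surviving monomial contains both of $s_1,s_2$ or neither. It can be odd in $\rho$ only by containing $s_1s_2$ or $s_3$, and either costs a factor $u^2\mu^2=u\lambda\mu$. It is odd in $\sigma$ only by containing $s_4$, which costs $u\lambda$. So the averaged piece is $(u^2\mu^2,u\lambda)$-small as a function of $(\rho,\sigma)$.

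Apply Lemma 5(b) again, now to the $4u$ pieces. This is permitted because $u^3\lambda^2\le c_1^9$ and $u^2\mu^2\le u\lambda$. The coefficient of $\rho\sigma$ in their product has $L^4$ norm
$$\lesssim u\cdot u^2\mu^2\cdot u\lambda=\delta^3u^{11}.$$
After we set $\rho=\theta\sigma$ and average over $\sigma$, only this coefficient carries $\theta$. Since $\sum_t|B_t-I|^2\lesssim k\lambda^2\le1$, Lemma 5(c) gives $\mathsf H^2\lesssim\delta^6u^{22}$.

*The full cycle.* Run one triple loop for each triple bracket in $w$. Next, for each $[a_i,b_i]$, run $\mathcal C(\epsilon\sqrt{\vartheta_1}a_i,\theta\epsilon\sqrt{\vartheta_1}b_i)$ at scale $u^2$. Finally, move by $\theta\vartheta_1a_0$ over $k$ rounds. All signs are drawn independently, and the ideal positions for these last parts are as in Step 4.

Since $\delta u^4\le1$, we have $\sqrt{\vartheta_1}\le\mu$. So the extra loops are allowed and have closing error $O(\mu^3)=O(\lambda\Delta)$. By (11), they contribute $\mathsf H^2\lesssim\delta^6u^{20}$. Each completed part displaces later positions by $O(\Delta)$. Thus conditions 1–3 of Lemma 1 hold with $\mathsf h\lesssim\delta^6u^{22}$.

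We have $T'\mathsf h/k\lesssim c_1^{19}$. Also,
$$T'\Delta^2\lesssim\delta^{-6}u^{-19}(\delta^6u^{16}+\delta^4u^8)=u^{-3}+\delta^{-2}u^{-11},$$
which tends to zero with $\delta$ because $u\gtrsim\delta^{-3/14}$. Finally,
$$T'\vartheta_1/k=T'\delta^3u^5\asymp c_1^5\min\{1,\delta^{27/19}T^{14/19}\}.$$
Lemma 1 gives the last term. The maximum of the bounds obtained is comparable to $T\varepsilon_r(\delta,T)$. $\square$

### A.3 Technical Lemmas

**Lemma 2.** *Every sufficiently small compact neighborhood of $m_{\rm S}$ is admissible.*

*Proof.* For $2\le r<\infty$, the required injectivity holds at $m_{\rm S}$ and is an open condition.

For $r=\infty$, the map $\xi\mapsto e^\xi\cdot m_{\rm S}$ is an immersion of $\mathfrak h$ at $0$. It is therefore bi-Lipschitz on a small ball of radius $b$. If $\Omega$ is small, then $|\xi|\le b$ and $e^\xi\cdot m_{\rm S}\in\Omega$ force $|\xi|\le b/2$. A sufficiently small step takes such an $e^\xi$ to $e^{\xi'}$ with $\xi'\in\mathfrak h$ and $|\xi'|\le b$. By induction, all reachable maps lie in this chart. $\square$

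**Lemma 3.** *Let $1\le\nu\le h\le\ell$ and $\chi\in\{\varphi,\tilde\varphi\}$. Omit the indices on $\mathsf B$, and let $\operatorname{sym}$ denote the symmetric part of a 2-tensor. Then*
$$|\mathbb E\hat{\mathsf B}-\mathsf B[m,m]|\lesssim\delta^2\nu,\qquad\|\hat{\mathsf B}\|_2\lesssim h^{-1/2}\nu^{-3/2},$$
$$|\operatorname{sym}(\mathbb E\hat{\mathsf B}-\mathsf B[m,m])|\lesssim\delta^2\nu^2/h,\qquad\|\operatorname{sym}\hat{\mathsf B}\|_2\lesssim h^{-3/2}\nu^{-1/2}.$$

*Proof.* Write $f^\circ(u)=f(s-hu)-f_h(s)$. Integration by parts gives
$$\mathsf B[f,g]=\frac1h\int f^\circ\otimes(\chi g^\circ)',\qquad
\operatorname{sym}(\mathsf B[f,g]+\mathsf B[g,f])=\frac1h\int\chi'\operatorname{sym}(f^\circ\otimes g^\circ).\tag{12}$$

*Bias.* By independence, $\mathbb E\hat{\mathsf B}=\mathsf B[m_\nu,m_\nu]$. Put $b=m_\nu-m$, so that $|b|\lesssim\delta\nu$. The bias is $\mathsf B[b,m_\nu]+\mathsf B[m,b]$. The first term is $O(\delta^2\nu)$ by (12), and the second is $O(\delta^2\nu)$ by definition.

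For the symmetric part, let $M$ be an antiderivative of $m$. Then $b=(M_\nu-M)'$. Since $\int u\varphi=0$, Taylor's formula gives $|M_\nu-M|\lesssim\delta\nu^2$. For any Lipschitz $g$ vanishing at $0$ and $1$, it follows that
$$\Big|\int g(u)\otimes b(s-hu)\,du\Big|\lesssim\sup|g'|\,\delta\nu^2/h.$$
Apply this with $g=\chi'm^\circ$ and with $g=\varphi$. Since $m^\circ$ and its derivative are $O(\delta h)$, we get $|\int\chi'm^\circ\otimes b^\circ|\lesssim\delta^2\nu^2$. Also $|b^\circ\otimes b^\circ|\lesssim\delta^2\nu^2$. The second identity in (12) gives the symmetric bias bound.

*Size.* Let $e^i=W^i_\nu-m_\nu$. These processes are independent and centered, with dependence range $O(\nu)$. By (2) and (3), an average of $e^i$ over a window of length $h$, with bounded weights, has $L^2$ norm $O(h^{-1/2})$. Using the definition or (12), the terms of $\hat{\mathsf B}$ with at most one noise factor have norm
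$$O(\delta^2h+\delta h^{-1/2})=O(h^{-2}).$$

The remaining terms have the form
$$\mathsf B[e^1,e^2]=\int\chi(u)\,\big((e^1)'\otimes e^2\big)(s-hu)\,du-\Big(\frac1h\int\chi'(u)e^1(s-hu)\,du\Big)\otimes e^2_h(s).$$
By (2) and (3), the first part has norm $O(\nu^{-2}(\nu/h)^{1/2})$. The second has norm $O(h^{-2})$.

For the symmetric part, use (12) instead. The term containing $(e^1\otimes e^2)(s-hu)$ has norm $O(h^{-1}\nu^{-1}(\nu/h)^{1/2})$. The other terms are products of two independent averages divided by $h$, and have norm $O(h^{-2})$. Since $\nu\le h$, both bounds follow. $\square$

**Lemma 4 (Steering).** *Fix a neighborhood of $I$. For every sufficiently small $\xi\in\mathfrak h$, there is a sequence of allowed moves with product $e^\xi$ whose partial products lie in that neighborhood. Its length is $\asymp1/\delta$ and does not depend on $\xi$. Its partial products are within $O(|\xi|)$ of those for $\xi=0$.*

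*Proof.* We use the standard lemma behind the Chow–Rashevskii theorem [2, Section 3.2]. It states that, with $j=\dim\mathfrak h$, the map
$$(v_1,\dots,v_j)\mapsto e^{v_j}\cdots e^{v_1}$$
from $V^j$ to the connected Lie subgroup with algebra $\mathfrak h$ has surjective differential at points arbitrarily close to $0$.

Take such a point and append $-v_j,\dots,-v_1$. The product map on $V^{2j}$ now takes the value $I$ and still has surjective differential. It therefore has a smooth local right inverse $\xi\mapsto(v_i(\xi))_{i\le2j}$. Move by each $v_i(\xi)$ over $\lceil1/\delta\rceil$ rounds. $\square$

For the last lemma, consider a family of mean-one random variables indexed by $s\in\{\pm1\}^j$, with $j\le4$. Write its Fourier expansion as $f(s)=\sum_S\hat f(S)\prod_{i\in S}s_i$. For $\alpha\in(0,\infty)^j$, call the family *$\alpha$-small* if
$$\|f(s)-1\|_4\lesssim\max_i\alpha_i\ \text{ for all }s,\qquad\|\hat f(S)\|_4\lesssim\prod_{i\in S}\alpha_i\ \text{ for all }S\ne\emptyset.$$

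**Lemma 5.** *For the source of Section A.2, the following hold.*

*(a) If $\Phi$ is a smooth map into $G$ with $\Phi(0)=I$, then $L_{\Phi(s_1\alpha_1,\dots,s_j\alpha_j)}$ is $\alpha$-small for small $\alpha$. The constants depend only on bounds for the first four derivatives of $\Phi$.*

*(b) If $\sqrt M\max_i\alpha_i\le1$, a product of $M$ independent, uniformly $\alpha$-small families is $\sqrt M\alpha$-small.*

*(c) Let $f_+$ and $f_-$ be mixtures of products $\prod_tL_{B_t}$ over distinct rounds, with all $B_t$ near $I$ and $\sum_t|B_t-I|^2\lesssim1$. Then $\mathsf H^2(f_+,f_-)\lesssim\|f_+-f_-\|_4^2$.*

*Proof.* (a) The Fourier coefficients are averages of mixed finite differences. Apply (H1).

(b) A centered complex variable $g$ with $\|g\|_4\lesssim1$ satisfies $\mathbb E|1+g|^4\le1+C\|g\|_4^2$. So a product of $M$ independent factors $1+g$, each with $g$ centered and $\|g\|_4\lesssim M^{-1/2}$, has bounded $L^4$ norm.

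Extend each family multilinearly to complex $s$. On the polydisc $|s_i|\le2/(\sqrt M\alpha_i)$, every factor has the form just described. By Cauchy's estimate, the coefficient of $\prod_is_i^{l_i}$ in the product has $L^4$ norm
$$\lesssim\prod_i(\sqrt M\alpha_i/2)^{l_i}.$$
The Fourier coefficient at $S$ is the sum of these coefficients over exponents that are odd exactly on $S$. Summing the geometric series bounds it by $C\prod_{i\in S}\sqrt M\alpha_i$.

For the distance to $1$, fix the signs and apply the same argument to the polynomial $\prod_{i\le M}\big(1+x(f_i(s)-1)\big)$ on the disc $|x|\le2/(\sqrt M\max_i\alpha_i)$.

(c) By Jensen's inequality and (H1), $\mathbb Ef_+^{-2}\lesssim1$. Hence
$$\mathsf H^2=\mathbb E\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\mathbb E\frac{(f_+-f_-)^2}{f_+}\le\|f_+-f_-\|_4^2\,\|f_+^{-1}\|_2\lesssim\|f_+-f_-\|_4^2.\qquad\square$$
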